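# Lazy Defenders Can Commit at Any Scale in Local Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a general-sum security game, commitment pays off only if the attacker estimates the defender's coverage well enough to choose the intended target. The usual bounds on the number of observations he needs grow with the size of the game. We show that the defender can avoid this growth in *local* games, where each target can be covered by at most $a$ resources, or by at most $a$ pairs of a resource type and a schedule. Suppose that schedules have size at most $d$ and that the defender's strategy gives the attacker a best response with margin $\gamma$. We efficiently convert it into a strategy that loses at most $\gamma$ against an attacker with $O(a^2\ln(2ad/\gamma)/\gamma^4)$ observations, whatever the numbers of targets and resources. The fourth power is necessary for every defender, already for $a=2$ and constant $d$. The upper bound comes from a sparse approximation theorem for arbitrarily correlated distributions, whose error depends only logarithmically on the number of functions that share a variable.

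## Introduction

Algorithms for Stackelberg security games assume that the attacker knows the defender's mixed strategy. A real attacker sees some number $k$ of deployments. Blum, Haghtalab, and Procaccia (2014) asked whether a *lazy* defender, who ignores the difference, loses much. For zero-sum games with $m$ resources and schedules of size $d$, they bounded her loss by $O(\sqrt{\ln(mdk)/k})$, with no dependence on the number $n$ of targets.

One step of their argument is that the attacker's mistakes never hurt the defender, so she collects at least the payoff her solver promised. As they show, this fails in general-sum games. There the defender steers the attacker toward one target, and a bad estimate of any other target can send him elsewhere.

The obvious repair is to make the intended target better than the others by a margin $\gamma$. By a union bound, $O(\ln n/\gamma^2)$ observations then suffice. For a given strategy, the logarithm can be necessary. If each of $m$ resources independently picks one of its own two targets, and $k\ll\ln m$, then with high probability some target is never seen covered.

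The defender, however, chooses how her resources are correlated. We ask whether she can correlate them so that the surveillance she relies on does not grow with the game at all.

### Results and Implications

**Theorems 2 and 3 (informal).** *Consider general-sum games in which each target can be reached by at most $a$ resources and each resource can reach at most $b$ targets. Fix $a\ge2$, and let $b$ be large enough and $\gamma$ small enough. In the worst case,*
$$\Theta\left(\frac{\ln b}{\gamma^4}\right)$$
*observations are necessary and sufficient for the defender to collect, up to $\gamma$, the payoff of a strategy with margin $\gamma$.*

In the upper bound, $b$ can be replaced by $2d/\gamma$. That version also allows any number of identical resources, provided each target lies in at most $a$ schedules.

The defender stays lazy in that she keeps her solver, asks it for a margin, and post-processes its output. She needs only a lower bound on $k$. The cost of independence from the size of the game is that the familiar $1/\gamma^2$ becomes $1/\gamma^4$. In the games of our lower bound, no strategy avoids this cost, even one tailored to $k$.

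The main ingredient, Theorem 1, is not specific to security. Suppose each of a family of $[0,1]$-valued functions reads at most $a$ variables, and each variable is read by at most $b$ functions. Then any joint distribution of the variables can be replaced by $O(a^2\ln(2ab)/\epsilon^2)$ points, lowering no expectation by more than $\epsilon$.

Our benchmark is the payoff promised against an informed attacker. A tailor-made strategy may exceed it by deceiving the attacker. The dependence on $m$ cannot be removed from that comparison (Blum, Haghtalab, and Procaccia 2014, Theorem 3).

### Related Work

An et al. (2012; 2013) compute strategies tailored to limited surveillance. The closest general-sum guarantee is that of Muthukumar and Sahai (2019). They move the commitment into the interior of a best-response region, and their bounds depend on the dimension of the game and the geometry of that region. Karabag et al. (2023) also bound a leader's loss against a follower who infers her strategy. Gan et al. (2023) study commitments that tolerate approximate best responses.

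Sampling gives sparse strategies with support logarithmic in the size of the game (Althöfer 1994; Lipton and Young 1994; Babichenko, Barman, and Peretz 2013). The size can be replaced by a local parameter when the variables are independent, using the local lemma (Erdős and Lovász 1975), or when the functions are additive, using discrepancy theory (Beck and Fiala 1981). Neither condition holds here. Coverage is not additive, and avoiding double coverage can correlate resources across the whole game.

Our upper bound places multiplicative weights (Freund and Schapire 1999) in the entries of a matrix. It controls the top eigenvalue by a moving barrier, in the spirit of Batson, Spielman, and Srivastava (2012), and uses the classical ground-state identity (see Frank and Seiringer 2008). Lemma 1 is related to expansion moves (Boykov, Veksler, and Zabih 2001) and expander trimming (Saranurak and Wang 2019).

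The lower bound uses standard tools from probabilistically checkable proofs. These are a dictatorship test built on the linearity test of Blum, Luby, and Rubinfeld (1993), as presented by O'Donnell (2014, Chapter 7), and degree reduction by expanders (Papadimitriou and Yannakakis 1991).

## Preliminaries

A security game has $n\geq2$ targets and $m$ resources. Resource $r$ has a family $A(r)$ of *schedules*, each a set of at most $d$ targets. A pure strategy gives each resource one of its schedules or leaves it idle. A target is *covered* if it lies in a chosen schedule. A *strategy* is a distribution over pure strategies. A *roster of size $K$* is the uniform distribution on a list of $K$ pure strategies.

If $S$ covers $t$ with probability $p_t$, an attack on $t$ gives the defender and the attacker
$$U_d(S,t)=p_tu_d^c(t)+(1-p_t)u_d^u(t),\qquad U_a(S,t)=p_tu_a^c(t)+(1-p_t)u_a^u(t).$$
All utilities lie in $[-1,1]$, with $u_d^c(t)\ge u_d^u(t)$ and $u_a^c(t)\le u_a^u(t)$.

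The attacker draws $k$ independent samples from $S$ and best responds to their empirical distribution. Our results hold for every tie-breaking rule. We write $U_k(S)$ for the defender's resulting expected utility. We say that $S$ has *margin $\gamma$ at $t^*$* if $U_a(S,t^*)\ge U_a(S,t)+\gamma$ for all $t\ne t^*$.

A resource *reaches* the targets that appear in its schedules. Resources with the same family $A(r)$ form a *type*. An *option* is a type together with one of its schedules. A game is *$a$-local* if at least one of the following holds:

1. Every target is reached by at most $a$ resources.
2. Every target belongs to at most $a$ options.

The first condition allows arbitrarily many schedules per resource, and the second allows arbitrarily many resources per target.

We use McDiarmid's inequality in the following form. If changing one of $k$ independent samples changes $Z$ by at most $1/k$, then each of the events $Z\ge\mathbb EZ+s$ and $Z\le\mathbb EZ-s$ has probability at most $e^{-2ks^2}$.

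## Main Results

We first prove the sparse approximation theorem, then apply it to security games, and then show that the resulting bound is tight.

### Sparse Approximation

**Theorem 1.** *Let $X=\prod_rX_r$ be a finite product of finite sets. Let $f_t:X\to[0,1]$ be finitely many functions, each reading at most $a$ coordinates, with each coordinate read by at most $b$ functions. For every distribution $S$ on $X$ and every $K$, there are $x^1,\dots,x^K\in X$ such that for all $t$,*
$$\frac1K\sum_{j=1}^Kf_t(x^j)\ \ge\ \mathbb E_Sf_t-5(a+1)\sqrt{\frac{\ln(\max\{a,b\}+2)}{K}}.$$
*Given $S$ as an explicit list and a way to evaluate the functions, the points can be found in time polynomial in $K$ and the input size.*

The points need not lie in the support of $S$. Each is assembled from several members of the support, which are used in different regions. The task is to keep the boundaries between regions from falling too often in the same place.

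Fix a graph $(V,E)$ and a distribution on a finite set $\Omega$. A *labeling* is a map $\sigma:V\to\Omega$. It *cuts* the edge $uv$ if $\sigma_u\ne\sigma_v$. Given edge capacities $c_e\ge0$, let $c(U,U')$ be the total capacity between disjoint sets $U$ and $U'$. The first lemma gives one labeling whose cost on every set is paid for by the boundary of that set.

**Lemma 1.** *Let $H_v:\Omega\to\mathbb R$ have mean zero for each $v\in V$. There is a labeling $\sigma$, computable with at most $|V|$ minimum cuts, such that for all $U\subseteq V$,*
$$\sum_{v\in U}H_v(\sigma_v)+\sum_{e\text{ cut},\ e\cap U\ne\emptyset}c_e\ \le\ c(U,V\setminus U).$$

*Proof.* Start with $B_1=V$. While $B_i\ne\emptyset$, choose $\omega_i\in\Omega$ with $\sum_{v\in B_i}H_v(\omega_i)\le0$. This is possible because the sum has mean zero. Let $B_{i+1}\subseteq B_i$ maximize
$$\phi(B)=\sum_{v\in B}H_v(\omega_i)-c(B,B_i\setminus B),$$
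taking $B_{i+1}=\emptyset$ if the maximum is zero. This is a minimum cut problem. Since $\phi(B_i)\le0=\phi(\emptyset)$, the layer $Y_i=B_i\setminus B_{i+1}$ is nonempty. Give it the label $\omega_i$.

Fix $U$ and let $U_i=U\cap Y_i$. The inequality $\phi(B_{i+1}\cup U_i)\le\phi(B_{i+1})$ says that
$$\sum_{v\in U_i}H_v(\omega_i)+c(U_i,B_{i+1})\le c(U_i,Y_i\setminus U_i).$$
Sum this over $i$. The left side counts every edge between layers whose earlier endpoint is in $U$. The right side counts only edges that leave $U$ within a layer.

Every other edge between layers that meets $U$ also leaves $U$. Add the capacities of these edges to both sides. The right side remains at most $c(U,V\setminus U)$. Since every cut edge joins two layers, the lemma follows. □

Now let $h_v:\Omega\to[-1,1]$ have mean zero, and fix $0<\eta\le1/2$. Let $M$ be a symmetric matrix that is positive on the diagonal and on $E$, and zero elsewhere. *Updating $M$ by $\sigma$* multiplies each $M_{vv}$ by $1+\eta h_v(\sigma_v)$, and both entries of each cut edge by $1+\eta$.

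**Lemma 2.** *If $\lambda I-M$ is positive definite, there is a labeling whose update $M'$ makes $(1+2\eta^2)\lambda I-M'$ positive definite.*

*Proof.* Let $F=(\lambda I-M)^{-1}\mathbf 1$. The matrix $M$ is nonnegative with spectral radius below $\lambda$, so $F=\sum_{j\geq0}\lambda^{-j-1}M^j\mathbf 1$ is positive. Take $\sigma$ from Lemma 1 with
$$H_v=M_{vv}F_v^2h_v,\qquad c_{uv}=2M_{uv}F_uF_v.$$

Fix a unit vector $z$. Put $g_v=z_v/F_v$ and
$$\mathcal E=\sum_{uv\in E}M_{uv}F_uF_v(g_u-g_v)^2.$$
Expanding the squares and using $(\lambda I-M)F=\mathbf 1$ gives
$$z^\top(\lambda I-M)z=\mathcal E+\sum_v\frac{z_v^2}{F_v}>\mathcal E.\tag{1}$$

Apply Lemma 1 to $U=\{v:g_v^2>\theta\}$ and integrate over $\theta>0$:
$$\sum_vH_v(\sigma_v)g_v^2+\sum_{uv\text{ cut}}c_{uv}\max\{g_u^2,g_v^2\}\le\sum_{uv\in E}c_{uv}|g_u^2-g_v^2|.$$
Because $g_ug_v\le\max\{g_u^2,g_v^2\}$, the left side is at least $z^\top(M'-M)z/\eta$. To bound the right side, observe that by (1),
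$$\sum_{uv\in E}M_{uv}F_uF_v(g_u+g_v)^2=\mathcal E+4\sum_{uv\in E}M_{uv}z_uz_v\le\mathcal E+2z^\top Mz\le2\lambda.$$
The Cauchy–Schwarz inequality now gives
$$z^\top(M'-M)z\le2\eta\sqrt{2\lambda\mathcal E}\le\mathcal E+2\eta^2\lambda.$$
Together with (1), this yields $z^\top M'z<(1+2\eta^2)\lambda$. □

**Lemma 3.** *Suppose the graph has maximum degree at most $\Delta$, and let $Q=5\sqrt{K\ln(\Delta+2)}$. There are labelings $\sigma^1,\dots,\sigma^K$ such that $\sum_jh_v(\sigma_v^j)\le Q$ for every $v$, and every edge is cut at most $Q$ times.*

*Proof.* The claim is trivial if $K<\ln(\Delta+2)$. Otherwise choose a rational $\eta$ between one quarter and one half of $\sqrt{\ln(\Delta+2)/K}$.

Start with $M$ equal to the identity plus the adjacency matrix, and with $\lambda=\Delta+2$. Apply Lemma 2 repeatedly, $K$ times. No entry of a nonnegative symmetric matrix exceeds its top eigenvalue, so every final entry is at most $(\Delta+2)e^{2\eta^2K}$.

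We have $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. Taking logarithms of the entries therefore bounds each quantity in the lemma by $\ln(\Delta+2)/\eta+3\eta K\le Q$. □

*Proof of Theorem 1.* Form the bipartite graph that joins each function to the coordinates it reads. Let $\Omega$ be the support of $S$. Put $h_t=\mathbb E_Sf_t-f_t$ at each function and $h_r=0$ at each coordinate, and apply Lemma 3 with $\Delta=\max\{a,b\}$.

Let $x_r^j$ be the $r$th coordinate of the point $\sigma_r^j$. If $\sigma^j$ cuts no edge at $t$, then $f_t(x^j)=f_t(\sigma_t^j)$. This holds for all but at most $aQ$ values of $j$. Hence $\sum_jf_t(x^j)\ge K\,\mathbb E_Sf_t-(a+1)Q$.

Each round solves one linear system and polynomially many minimum cut problems, on rational numbers of polynomial length. □

### Upper Bound

**Theorem 2.** *There is an absolute constant $C$ with the following property. In an $a$-local game, let $S$ have margin $\gamma\in(0,1]$ at $t^*$, and let $\Lambda=\ln(2ad/\gamma)$. There is a roster $S'$ of size $O(a^2\Lambda/\gamma^2)$ such that*
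$$U_k(S')\ge U_d(S,t^*)-\gamma\qquad\text{for all }k\ge\frac{Ca^2\Lambda}{\gamma^4}.$$
*Under the first locality condition, if every resource reaches at most $b$ targets, one may instead take $\Lambda=\ln(2ab)$. Given $S$ as an explicit list, $S'$ can be computed in expected time polynomial in the input size and $1/\gamma$.*

The next lemma brings both kinds of local game within the scope of Theorem 1.

**Lemma 4.** *In an $a$-local game, let $S$ have coverage vector $p$. Fix a target $t^*$ and $\epsilon\in(0,1]$. There is a roster of size $O(a^2\ln(2ad/\epsilon)/\epsilon^2)$ whose coverage vector $p'$ satisfies*
$$p'_t\ge p_t-\epsilon\ \text{ for all }t,\qquad p'_{t^*}\le p_{t^*}+\epsilon.$$
*Under the first condition with reach at most $b$, size $O(a^2\ln(2ab)/\epsilon^2)$ also suffices.*

*Proof.* In each application of Theorem 1 we add one function, the indicator that $t^*$ is uncovered. It gives the upper bound on $p'_{t^*}$.

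*First condition.* Take the resources as coordinates and the coverage indicators as functions. This gives the bound in terms of $b$.

For the bound in terms of $d$, call $r$ *significant* for $t$ if $r$ covers $t$ with probability at least $\epsilon/(2a)$. A resource is significant for at most $2ad/\epsilon$ targets. Let $f_t$ indicate that a significant resource covers $t$. Then $\mathbb E_Sf_t\ge p_t-\epsilon/2$, and we apply Theorem 1 with error $\epsilon/2$.

*Second condition.* We divide each type into teams that serve bounded groups of options. Put $\theta=\epsilon/(8a)$ and $\ell=\lceil\theta^{-8}\rceil$. By idling duplicates, assume that no pure strategy uses an option twice. Delete every option that is used with probability below $\theta$.

Consider a type with $m'$ resources and $n'\ge1$ remaining options. Then $\rho=m'/n'\ge\theta$. If $n'\le\ell/\theta^2$, its options form one group, served by all $m'$ resources.

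Otherwise, partition the options at random into groups of size $\ell$, leaving fewer than $\ell$ over. Let $Y_G$ be the number of options of group $G$ in use. For a fixed pure strategy, $Y_G$ is hypergeometric with mean at most $\rho\ell$ and variance at most $\ell/4$. Thus $\mathbb E(Y_G-\rho\ell)_+\le\sqrt\ell/2$.

Call $G$ *crowded* if $\mathbb E_S(Y_G-\rho\ell)_+>\theta^2\ell$. By Markov's inequality, a group is crowded with probability at most $\theta^2/2$. So in at least half of all partitions, at most a $\theta^2$ fraction of the groups are crowded. Find such a partition by repeated trials.

Each option that is left over or in a crowded group becomes a singleton group with its own resource. This uses at most $2\theta^2n'\le2\theta m'$ resources. Every other group receives $w=\lfloor(1-2\theta)\rho\ell\rfloor$ resources, so the total is at most $m'$.

When $Y_G>w$, arrange the options in use cyclically and keep $w$ consecutive ones from a uniformly random start. One uniform number in $[0,1]$ can determine all the starts, so the support stays of polynomial size. The probability that a given option is dropped is at most
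$$1-\frac w{\rho\ell}+\frac{\mathbb E_S(Y_G-\rho\ell)_+}{\rho\ell}\le2\theta+\frac1{\rho\ell}+\frac{\theta^2}\rho\le4\theta.$$

Counting the deleted options too, no coverage probability has increased, and none has fallen by more than $4a\theta=\epsilon/2$.

Now take the groups as coordinates. The value of a coordinate is the assignment of that group's team, and every combination of values is a valid pure strategy. Each target reads at most $a$ groups, and each group is read by at most $d\ell/\theta^2$ targets. Apply Theorem 1 with error $\epsilon/2$. □

Applied to a minimax strategy, Lemma 4 also shows that a zero-sum $a$-local game has $2\epsilon$-optimal strategies of the stated size, whatever $n$ and $m$ are.

*Proof of Theorem 2.* Take the roster $S'$ of Lemma 4 with $\epsilon=\gamma/8$, and let $K$ be its size. Let $Z$ be the total variation distance between the uniform distribution on its $K$ entries and the empirical distribution of the sampled entries.

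By Cauchy–Schwarz, $\mathbb EZ\le\frac12\sqrt{K/k}$, which is at most $\gamma/16$ when $C$ is large enough. McDiarmid's inequality gives
$$\Pr[Z\ge\gamma/8]\le e^{-k\gamma^2/128}\le\gamma/4.$$

Suppose $Z<\gamma/8$. The observed coverage $q$ then satisfies $q_t>p_t-\gamma/4$ for all $t$, and $q_{t^*}<p_{t^*}+\gamma/4$. The attacker's utilities are nonincreasing in coverage, with slopes at most $2$ in absolute value. Hence $t^*$ is his unique best response.

Since $U_d(S',t^*)\ge U_d(S,t^*)-\gamma/4$, the expected loss is at most $\gamma/4+2\cdot\gamma/4\le\gamma$. □

### Lower Bound

The proof above pays $1/\gamma^2$ twice: once to build the roster, and once for the attacker to learn it. Both payments are necessary.

**Theorem 3.** *There are absolute constants $c,\gamma_0,b_0>0$ such that for all $0<\gamma\le\gamma_0$ and $b\ge b_0$, there is a security game with the following properties.*

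1. *Each target is reached by at most two resources, and each resource reaches at most $b$ targets.*
2. *Some strategy has margin $\gamma$ at a target that gives the defender utility $1$.*
3. *If $k\le c\ln b/\gamma^4$, then every strategy $S$ has $U_k(S)\le-0.9$.*

The construction uses two standard objects.

*Expanders.* There are constants $D,h>0$ such that on any number of vertices there is a $D$-regular multigraph in which every set $U$ of at most half the vertices has at least $h|U|$ outgoing edges (Dinur 2007).

*Codes.* For every $s$ there is a list of $11s$ nonempty subsets of $[s]$, beginning with the singletons, with this property: the words $(\prod_{j\in I}\beta_j)_I$ of distinct $\beta\in\{\pm1\}^s$ differ in at least $s$ places. To obtain it, append $10s$ random subsets to the singletons. By Hoeffding's inequality, the failure probability is at most $2^se^{-3s}<1$. Then replace any empty subset by a singleton.

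Let $L$ be the largest integer with $22(D+1)16^L\le b$. For large $b_0$ we have $L\ge1$ and $L=\Omega(\ln b)$. Put $s=16^L$ and $N=\lceil2L/\gamma^2\rceil$. An *address* is a vector in $\{\pm1\}^N$, and addresses are multiplied coordinatewise.

**Resources.** Each resource has *ports*, and each port has an address. Choosing a schedule means giving an answer $\pm1$ at every port, subject to a rule. There are two kinds of resources.

- There is a *tester* for each tuple of addresses $(x,y,z,w)$ in which $x_i,y_i,z_i$ are not all equal for any $i$. Its ports have addresses $x,y,z,w,xw$. The first three answers must not all be equal, and the fifth must be the product of the first and fourth.
- There is a *reader* for each tuple of addresses $(x^1,\dots,x^s)$. Its $11s$ ports have addresses $\prod_{j\in I}x^j$, for $I$ in the list. Its answers must form a word of the code.

Take equally many copies of each tester, and equally many copies of each reader, so that each kind holds half of all ports. Each port of a uniformly random tester or reader has a uniform address. In particular, all addresses have equally many ports. Join the ports of each address by an expander, and discard loops.

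**Targets.** Each port has two *answer targets*, one covered when it answers $+1$ and the other when it answers $-1$. Each expander edge $\{\pi,\pi'\}$ has two *link targets*, $(\pi,\pi')$ and $(\pi',\pi)$. The target $(\pi,\pi')$ is covered when $\pi$ answers $+1$ or $\pi'$ answers $-1$. So both link targets are covered exactly when the two answers agree. One further target, $0$, is reached by no resource. Property 1 holds.

**Utilities.** The pure strategy *dictator $i$* answers $x_i$ at every port with address $x$. It obeys all the rules. Let $p$ be the coverage vector of the uniform distribution $u$ over the $N$ dictators. Link targets have $p_t=1$, and the answer targets at address $x$ have $p_t=(1\pm\langle u,x\rangle)/2$.

Target $0$ gives the attacker $\gamma$ and the defender $1$. Every other target gives the defender $-1$, and has $u_a^u(t)=p_t$ and $u_a^c(t)=p_t-1$. The strategy $u$ proves Property 2. If the observed coverage is $q$, the attacker can choose target $0$ only when
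$$Z:=\max_{t\ne0}(p_t-q_t)\le\gamma.$$
Giving schedules to idle resources cannot increase $Z$. In bounding the probability of this event, we may therefore assume that no resource idles.

The next two lemmas show that a strategy with nearly the right coverage is close to a mixture of many dictators.

**Lemma 5.** *Suppose a pure strategy $\omega$ has $\beta$ disagreeing expander edges per port. Then it differs from some dictator $i(\omega)$ on at most a $180\beta/h$ fraction of the ports.*

*Proof.* Let $g(x)$ be the majority answer at address $x$, and let $\alpha$ be the fraction of ports that differ from $g$. Expansion gives $\alpha\le\beta/h$. We may assume $\alpha<1/180$, since otherwise there is nothing to prove.

At most a $10\alpha$ fraction of the testers have a port that differs from $g$. In terms of the Fourier coefficients of $g$, this gives
$$1-20\alpha\le\mathbb E[g(x)g(w)g(xw)]=\sum_{J\subseteq[N]}\hat g(J)^3\le\max_J\hat g(J).$$
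So $g$ differs from some parity $\chi_J$ on at most a $10\alpha$ fraction of the addresses.

It follows that for a random tester, $\chi_J(x)=\chi_J(y)=\chi_J(z)$ with probability at most $40\alpha<2/9$. This probability equals $\frac14+\frac34(-\frac13)^{|J|}$, which is at least $2/9$ unless $|J|=1$. Hence $\chi_J$ is a dictator, and $\omega$ differs from it on at most an $11\alpha$ fraction of the ports. □

Fix one choice of $i(\omega)$ for each $\omega$. Write $x^\pi$ for the address of port $\pi$ and $y_\pi(\omega)$ for its answer. For a strategy $S$, let $\mu_i=\Pr_{\omega\sim S}[i(\omega)=i]$.

**Lemma 6.** *There are absolute constants $C_1,C_2\ge1$ and $\delta_0>0$ with the following property. Suppose $\gamma\le\delta\le\delta_0$, and $S$ covers every $t\ne0$ with probability at least $p_t-\delta$. Then:*

*(a) For $\omega\sim S$ and an independent uniform port $\pi$, $\Pr[y_\pi(\omega)\ne x^\pi_{i(\omega)}]\le C_1\delta$.*

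*(b) The indices with $\mu_i>\tau:=C_2\delta^2/L$ have total $\mu$-mass at most $1/4$.*

*Proof.* Each expander edge disagrees with probability at most $2\delta$, and there are at most $D/2$ edges per port. So (a) follows from Lemma 5.

For (b), let $\nu=\mu-u$. The answer targets force
$$|\mathbb E_Sy_\pi-\langle u,x^\pi\rangle|\le2\delta$$
at every port. A reader that differs from dictator $i(\omega)$ at all does so on at least $1/11$ of its ports. By (a), this happens with probability at most $22C_1\delta$ for a random reader. Considering its first $s$ ports, we obtain
$$\mathbb E\max_{j\le s}|\langle\nu,x^j\rangle|\le(2+44C_1)\delta,\tag{2}$$
where the $x^j$ are independent uniform addresses.

Partition $[N]$ into $L$ blocks, some possibly empty, and let $\nu_B$ be the restriction of $\nu$ to block $B$. The variable $\langle\nu_B,x\rangle$ is symmetric and has fourth moment at most $3\|\nu_B\|_2^4$. By the Paley–Zygmund inequality, it is at least $\|\nu_B\|_2/2$ with probability at least $3/32$.

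The blocks are independent and $s=16^L$. So with probability at least $1/2$, some $x^j$ achieves this in every block. By (2), every such partition satisfies
$$\sum_B\|\nu_B\|_2\le C'\delta,\qquad\text{where }C'=4(2+44C_1).\tag{3}$$
The same bound then holds for any family of at most $L$ disjoint sets.

Set $C_2=(9C')^2$ and $\delta_0=1/(33C')$. Call $i$ *heavy* if $\mu_i>\tau$. Since $\tau\ge2/N$, a heavy index has $\nu_i\ge\mu_i/2$. Suppose that the heavy mass exceeds $1/4$. There are two cases.

- The heavy indices with $\mu_i\ge1/(16L)$ have mass at least $1/8$. Take $L$ of them as singletons, or all of them if there are fewer. The left side of (3) is at least $1/32>C'\delta$.
- The other heavy indices have mass at least $1/8$. Group them greedily into $L$ disjoint sets, each of mass at least $1/(16L)$. Each set has $\|\nu_B\|_2^2\ge\tau/(64L)$, so the left side of (3) is at least $\sqrt{L\tau}/8>C'\delta$.

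Both cases contradict (3). □

In particular, a roster that covers every target to within $\gamma$ has size at least $L/(C_2\gamma^2)$. So Theorem 1 is optimal up to a constant factor when $a=2$.

*Proof of Theorem 3.* Suppose some strategy earns more than $-0.9$. Then some strategy $S$ without idle resources has $\Pr[Z\le\gamma]>1/20$. We show that $k=\Omega(L/\gamma^4)$.

A sample with $Z\le\gamma$ is itself a roster of size $k$, so $k\ge L/(C_2\gamma^2)$. By McDiarmid's inequality,
$$\mathbb EZ\le\delta:=\gamma+2/\sqrt k\le(1+2\sqrt{C_2})\gamma.$$
Choose $\gamma_0$ so that $\delta\le\delta_0$. Since $p_t-\mathbb Eq_t\le\mathbb EZ$, Lemma 6 applies to $S$.

Let $\omega_1,\dots,\omega_k$ be the samples and let $\zeta_1,\dots,\zeta_k$ be independent uniform signs. We bound
$$\mathcal R=\mathbb E\max_\pi\frac1k\sum_j\zeta_jy_\pi(\omega_j)$$
from both sides.

*Upper estimate.* The sample mean of $y_\pi$ is within $2Z$ of $\langle u,x^\pi\rangle$ for every $\pi$. Centering each $y_\pi$ at its expectation changes $\mathcal R$ by at most $1/\sqrt k$. With an independent sample $(\omega'_j)$, Jensen's inequality and symmetry then give
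$$\mathcal R\le\frac1{\sqrt k}+\mathbb E\max_\pi\Big|\frac1k\sum_j\big(y_\pi(\omega_j)-y_\pi(\omega'_j)\big)\Big|\le\frac1{\sqrt k}+4\delta\le5\delta.\tag{4}$$

*Lower estimate.* Define
$$\bar y_i(\pi)=\mathbb E_S[y_\pi(\omega)\mid i(\omega)=i],\qquad\kappa_i=\mathbb E_\pi[x_i^\pi\bar y_i(\pi)],\qquad T_i=\sum_{j:\,i(\omega_j)=i}\zeta_j,$$
with $\bar y_i=0$ if $\mu_i=0$.

Form a random address $X$ as follows. Take $X_i$ to be the sign of $T_i$, using a fresh fair coin if $T_i=0$, and reverse it if $\kappa_i<0$. Given the indices $i(\omega_j)$, the $T_i$ are independent and symmetric. Hence $X$ is uniform and independent of $(|T_i|)_i$.

Choose a uniform port $\pi$ with address $X$. It is uniform among all ports, and it depends on the samples only through their indices. Therefore
$$k\mathcal R\ge\sum_i\mathbb E[T_i\bar y_i(\pi)]=\sum_i|\kappa_i|\,\mathbb E|T_i|.$$

We have $\mathbb ET_i^2=k\mu_i$ and $\mathbb ET_i^4\le k\mu_i+3k^2\mu_i^2$. By Hölder's inequality,
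$$\mathbb E|T_i|\ge\frac{(\mathbb ET_i^2)^{3/2}}{(\mathbb ET_i^4)^{1/2}}\ge\frac{k\mu_i}{\sqrt{1+3k\mu_i}}.$$

By Lemma 6(a), $\sum_i\mu_i(1-\kappa_i)\le2C_1\delta$. So the indices with $\kappa_i<1/2$ have mass at most $4C_1\delta\le1/4$. With Lemma 6(b), at least half of the mass lies on indices with both $\kappa_i\ge1/2$ and $\mu_i\le\tau$. Thus
$$\mathcal R\ge\frac1{4\sqrt{1+3k\tau}}.\tag{5}$$

Combining (4) and (5) gives $1\le400\delta^2(1+3C_2k\delta^2/L)$. Since $400\delta^2\le1/2$,
$$k\ge\frac L{2400\,C_2\,\delta^4}=\Omega\left(\frac{\ln b}{\gamma^4}\right).$$
This proves Property 3 for a small enough $c$. □

## Extension: The Cost of a Margin

Let $V^\gamma$ be the largest $U_d(S,t)$ over pairs in which $S$ has margin $\gamma$ at $t$, or $-1$ if there is no such pair. Then $V^0$ is the strong Stackelberg value, and Theorem 2 secures $V^\gamma-\gamma$.

In degenerate games $V^\gamma$ can be far below $V^0$. The next result shows that, after a random perturbation of the target values, the expected gap is small and again independent of the size of the game. The proof adapts the shifting argument of Kalai and Vempala (2005).

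**Theorem 4.** *In any security game, add $\xi_t$ to both $u_a^c(t)$ and $u_a^u(t)$, where the $\xi_t$ are independent with density proportional to $e^{-|\xi|/\sigma}$. Then*
$$\mathbb E[V^0-V^\gamma]\le2\gamma/\sigma.$$

*Proof.* Fix $v\in(-1,1]$. Let $G_t(\xi)$ be the largest margin at $t$, possibly negative, among strategies with $U_d(S,t)\ge v$. Put $G_t=-\infty$ if there are none. Then $V^\gamma\ge v$ exactly when $\max_tG_t\ge\gamma$.

Let $W_t$ be the set of $\xi$ for which $G_t(\xi)\ge0$ and $t$ is the first maximizer of $G_t(\xi)$. These sets partition the event $V^0\ge v$.

Increasing $\xi_t$ by $\gamma$ raises $G_t$ by $\gamma$ and raises no other $G_{t'}$. So on the translate $W_t+\gamma e_t$, target $t$ is the unique maximizer and $G_t\ge\gamma$. The translates are therefore disjoint and lie in the event $V^\gamma\ge v$.

Each translation retains at least an $e^{-\gamma/\sigma}$ fraction of the probability. Hence $\Pr[V^\gamma\ge v]\ge e^{-\gamma/\sigma}\Pr[V^0\ge v]$. Integrating over $v$ proves the claim. □

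The proof of Theorem 2 uses the attacker's utilities only through their slopes, which the perturbation leaves unchanged. So in a perturbed $a$-local game, a defender who knows the perturbed payoffs earns at least $\mathbb EV^0-\gamma(1+2/\sigma)$ in expectation, once $k\ge Ca^2\ln(2ad/\gamma)/\gamma^4$.

## Discussion

Against an informed attacker, only the coverage probabilities matter. Under limited surveillance, the correlations determine how soon those probabilities become visible. In local games the defender can choose the correlations after her solver has run, and the number of observations she relies on then has no dependence on $n$ or $m$.

Two questions remain open. We have not shown that locality is needed: it is possible that bounded schedule size alone gives a bound independent of $n$ and $m$. Also, our bounds match only for fixed $a$ and in terms of the reach $b$. We do not know whether the factor $a^2$ can be made polylogarithmic, or whether $\ln(2ad/\gamma)$ can be replaced by $\ln(2ad)$.
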